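# THE SHAPE OF THE ACTION DOMAIN IN OSBAND'S PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note shows that the open sets which occur as action domains in Osband's principle are exactly those homeomorphic to $\mathbb R^k$. A single change of coordinates turns the domain into $\mathbb R^k$, makes continuous expected scores continuously differentiable, and makes Osband's matrix invertible everywhere. For domains with boundary points, we give a counterexample and a sufficient condition.

**1. The topological assumption in Proposition 3.4.** To integrate Osband's principle, Fissler and Ziegel (2016, Proposition 3.4) require the interior of the action domain to be a star domain. After Brehmer (2017) had found a problem with the path of integration, this was replaced by simple connectivity (Fissler and Ziegel, 2021, Proposition 1). In both versions the functional is surjective, so it dictates the action domain. Which shapes can then occur at all?

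For open domains, we show that simple connectivity is automatic, and that the star domain assumption is automatic after a change of coordinates. The same change of coordinates removes the degeneracy of the matrix $h$ discussed in Fissler and Ziegel (2021, Section 3).

Throughout, $\mathcal F$ is a non-empty *convex* class of distributions on an observation domain $\mathsf O$, as in Fissler and Ziegel (2016, Theorem 3.2), and $T\colon\mathcal F\to\mathsf A\subseteq\mathbb R^k$ is surjective. A bar denotes the expectation over the observation, which is assumed to be finite. The function $V\colon \mathsf A\times\mathsf O\to\mathbb R^k$ is a strict identification function, that is, $\bar V(x,F)=0$ if and only if $x=T(F)$. The score $S\colon\mathsf A\times\mathsf O\to\mathbb R$ is strictly consistent, that is, $T(F)$ is the unique minimizer of $\bar S(\cdot,F)$. We use the following assumptions.

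- (V1) For every $x\in\operatorname{int}(\mathsf A)$ there are $F_0,\dots,F_k\in\mathcal F$ with $0\in\operatorname{int}\operatorname{conv}\{\bar V(x,F_0),\dots,\bar V(x,F_k)\}$.
- (V2) Every $\bar V(\cdot,F)$ is continuous on $\mathsf A$.
- (S0) Every $\bar S(\cdot,F)$ is continuous on $\mathsf A$.
- (S1) In addition to (S0), every $\bar S(\cdot,F)$ is continuously differentiable on $\operatorname{int}(\mathsf A)$.

Fissler and Ziegel (2021, Proposition 1) assume (V1), (V2) and (S1). Osband's principle then provides a matrix-valued function $h$ with

$$(1)\qquad \nabla\bar S(x,F)=h(x)\bar V(x,F),\qquad x\in\operatorname{int}(\mathsf A),\ F\in\mathcal F.$$

A *polytope* in $\mathcal F$ is a family of mixtures $F_w=\sum_{j=1}^m w_jG_j$, where $G_1,\dots,G_m\in\mathcal F$ and $w$ ranges over the unit simplex $\Delta$. We call $T$ continuous on the polytope if $w\mapsto T(F_w)$ is continuous.

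PROPOSITION 1. *Let $\mathsf A$ be open and let (V1), (V2) and (S0) hold. Then there are a homeomorphism $g\colon\mathbb R^k\to\mathsf A$ and a continuous function $h_g\colon\mathbb R^k\to\mathbb R^{k\times k}$, invertible at every point, such that for all $F\in\mathcal F$ the function $u\mapsto\bar S(g(u),F)$ is continuously differentiable with*

$$(2)\qquad \nabla_u\,\bar S(g(u),F)=h_g(u)\,\bar V(g(u),F),\qquad u\in\mathbb R^k.$$

*The map $g$ is unique up to composition with a $C^1$-diffeomorphism of $\mathbb R^k$. If (S1) holds and the matrix $h$ at (1) is invertible everywhere, then $g$ is a $C^1$-diffeomorphism.*

Before the proof, we describe related work and the idea of the argument. The closest result on the shape of $\mathsf A$ that we know of is in Fissler and Ziegel (2019, Section 2). They assume that $T$ is continuous along mixtures and construct paths of decreasing expected score, so that $\mathsf A$ is path-connected. Contractibility is suggested by the theory of continuous aggregation rules (Eckmann, 1954; Chichilnisky and Heal, 1983), since one can aggregate reports by mixing distributions. For $k\ge3$, however, a contractible open set need not be homeomorphic to $\mathbb R^k$.

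The first part of the proof uses differences of expected scores as local coordinates. For expectations, these are the Legendre dual coordinates (Rockafellar, 1970, Section 26), also known as the canonical link (Williamson et al., 2016). They also resemble the distance coordinates of Burago et al. (1992). In these coordinates, each expected score has exactly one critical point.

If its sublevel sets were compact, a classical flow argument would finish the proof; compare Milnor (1964) and Wilson (1967). They need not be compact, and a single function without this property says nothing about the domain: $x\mapsto|x-x_0|^2$ has exactly one critical point on every open set containing $x_0$. The second part of the proof therefore combines a whole polytope of expected scores into one function with a large compact sublevel set.

We use three results from topology. Manifolds are Hausdorff, second countable and without boundary.

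- *Invariance of domain.* A continuous injection from an open subset of $\mathbb R^k$ into $\mathbb R^k$ is a homeomorphism onto an open set.
- *Whitney's theorem.* Every $C^1$-manifold has a compatible $C^\infty$-structure (Hirsch, 1976, Chapter 2).
- *The Brown–Stallings theorem.* If every compact subset of a non-empty smooth manifold lies in an open subset diffeomorphic to $\mathbb R^k$, then the manifold is diffeomorphic to $\mathbb R^k$ (Brown, 1961; see Milnor, 1964, for this smooth version).

Call $(F_0,\dots,F_k)$ a *frame* at $x\in\mathsf A$ if it has the property in (V1). Let $M(x)$ be the matrix with columns $\bar V(x,F_i)-\bar V(x,F_0)$, $i=1,\dots,k$. The tuple is a frame at $x$ if and only if $M(x)$ is invertible and

$$\lambda(x):=-M(x)^{-1}\bar V(x,F_0)$$

has positive entries with sum less than one. Under (V2), it is then a frame at all nearby points of $\mathsf A$.

LEMMA 1. *Let (V2) and (S0) hold, and let $(F_0,\dots,F_k)$ be a frame at every point of an open set $U\subseteq\operatorname{int}(\mathsf A)$. Then*

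$$p(x):=\big(\bar S(x,F_i)-\bar S(x,F_0)\big)_{i=1,\dots,k}$$

*defines a homeomorphism of $U$ onto an open subset of $\mathbb R^k$. For every $F\in\mathcal F$, the function $\bar S(p^{-1}(\cdot),F)$ is continuously differentiable, and its gradient at $p(x)$ is $M(x)^{-1}\bar V(x,F)$.*

PROOF. Fix $F\in\mathcal F$ and $x\in U$. For $\varepsilon\in[0,1)$ and $z\in U$, put

$$F^\varepsilon=(1-\varepsilon)F_0+\varepsilon F,\qquad \mu(z)=-M(z)^{-1}\bar V(z,F^\varepsilon),$$

$$G_z=F^\varepsilon+\sum_{i=1}^k\mu_i(z)(F_i-F_0).$$

If $\varepsilon=0$, then $\mu=\lambda$, and $G_z$ is a mixture of $F_0,\dots,F_k$ with positive weights for every $z\in U$. By continuity, $G_z$ is also a mixture of $F,F_0,\dots,F_k$ if $\varepsilon>0$ is small and $z$ is close to $x$. In both cases $G_z\in\mathcal F$ and $\bar V(z,G_z)=0$, so $T(G_z)=z$.

For such a $z\ne x$, strict consistency gives $\bar S(z,G_x)>\bar S(x,G_x)$ and $\bar S(z,G_z)<\bar S(x,G_z)$. Since $\bar S(\cdot,G_z)=\bar S(\cdot,F^\varepsilon)+\mu(z)^\top p(\cdot)$, these two inequalities read

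$$(3)\qquad \begin{aligned}0&<\bar S(z,F^\varepsilon)-\bar S(x,F^\varepsilon)+\mu(x)^\top\big(p(z)-p(x)\big)\\&<\big(\mu(x)-\mu(z)\big)^\top\big(p(z)-p(x)\big).\end{aligned}$$

With $\varepsilon=0$, this shows that $p$ is injective on $U$. It is continuous by (S0), so invariance of domain gives the first claim.

In particular, $p(z)\to p(x)$ implies $z\to x$, and hence $\mu(z)\to\mu(x)$. The last expression in (3) is therefore $o(|p(z)-p(x)|)$. Thus $\bar S(p^{-1}(\cdot),F^\varepsilon)$ is differentiable at $p(x)$ with gradient $-\mu(x)=M(x)^{-1}\bar V(x,F^\varepsilon)$. This holds for $\varepsilon=0$ and for some $\varepsilon>0$, so by linearity it holds with $F$ in place of $F^\varepsilon$. The gradient is continuous by (V2). □

LEMMA 2. *Let $\mathcal M$ be a smooth $k$-manifold, and let $\tau\colon\Delta\to\mathcal M$ be continuous. Let $D\colon\mathcal M\times\Delta\to[0,\infty)$ be continuous and have a jointly continuous differential $\mathrm d_xD$ in its first argument. Assume that*

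1. *$D(x,w)=0$ if and only if $x=\tau(w)$;*
2. *$D(x,\cdot)$ is convex for every $x$;*
3. *$D\big(\tau(w),w+t(w'-w)\big)=o(t)$ as $t\downarrow0$, for all $w,w'\in\Delta$;*
4. *in some open neighbourhood $\mathcal N$ of $\{(\tau(w),w)\colon w\in\Delta\}$, the equation $\mathrm d_xD(x,w)=0$ implies $x=\tau(w)$.*

*Then $\tau(\Delta)$ lies in an open subset of $\mathcal M$ that is diffeomorphic to $\mathbb R^k$.*

PROOF. Let $W$ be an open neighbourhood of $\tau(\Delta)$ with compact closure. By condition 1 and compactness, there is a $\delta>0$ such that

$$(4)\qquad x\in\overline W,\ D(x,w)\le\delta\quad\Longrightarrow\quad x\in W,\ (x,w)\in\mathcal N.$$

Fix $w_0\in\Delta$ and $c>\operatorname{diam}(\Delta)^2$. Put $x_0=\tau(w_0)$ and

$$f(x,w)=|w-w_0|^2+\frac c\delta D(x,w),\qquad \psi(x)=\min_{w\in\Delta}f(x,w).$$

The function $\psi$ is non-negative and vanishes exactly at $x_0$. By condition 2, the minimizer $w(x)$ is unique, and hence it is continuous in $x$. As in Danskin (1966), the inequalities

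$$f(z,w(z))-f(x,w(z))\le\psi(z)-\psi(x)\le f(z,w(x))-f(x,w(x))$$

show that $\psi$ is $C^1$ with $\mathrm d\psi(x)=(c/\delta)\,\mathrm d_xD(x,w(x))$.

The set $L=\{x\in\overline W\colon\psi(x)\le c\}$ is compact. It contains $\tau(\Delta)$, because $\psi(\tau(w))\le|w-w_0|^2$. For $x\in L$ we have $D(x,w(x))\le\delta$, so (4) gives $x\in W$ and $(x,w(x))\in\mathcal N$.

Suppose that $x\in L$ is a critical point of $\psi$, and write $w=w(x)$. Then $x=\tau(w)$ by condition 4. The minimality of $w$ and condition 3 yield

$$|w-w_0|^2\le f\big(x,w+t(w_0-w)\big)=(1-t)^2|w-w_0|^2+o(t).$$

This forces $w=w_0$. So $x_0$ is the only critical point of $\psi$ in $L$.

Let $B$ be an open neighbourhood of $x_0$ diffeomorphic to $\mathbb R^k$. Choose $a\in(0,c)$ with $\{x\in L\colon\psi(x)\le a\}\subseteq B$. On the compact set $C=\{x\in L\colon\psi(x)\ge a\}$, the differential of $\psi$ does not vanish. A partition of unity therefore gives a smooth vector field $X$ with compact support in $W$ and $\mathrm d\psi(X)\le-1$ on $C$.

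The flow $(\Phi_t)_{t\in\mathbb R}$ of $X$ preserves $W$. Along an orbit in $W$, the function $\psi$ decreases at rate at least one whenever its value is in $[a,c]$. Consequently $\Phi_c(L)\subseteq B$, and $\Phi_{-c}(B)$ is the required open set. □

PROOF OF PROPOSITION 1. The openness of $\mathsf A$ is used only in Step 3.

*Step 1.* By (V1) and (V2), the sets $U$ in Lemma 1 cover $\operatorname{int}(\mathsf A)$. The components of each map $p$ are differences of expected scores. By Lemma 1, they are $C^1$ functions of any other such map where both are defined. The maps $p$ therefore form a $C^1$-atlas on the topological space $\operatorname{int}(\mathsf A)$. Let $\mathcal M$ be the resulting manifold, equipped with a compatible $C^\infty$-structure. By Lemma 1, every expected score is $C^1$ on $\mathcal M$, and for $x\in\mathcal M$,

$$(5)\qquad \mathrm d_x\bar S(x,F)=0\iff\bar V(x,F)=0\iff x=T(F).$$

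*Step 2.* We prove all assertions, with $\operatorname{int}(\mathsf A)\neq\emptyset$ in place of $\mathsf A$, under the following condition.

(P) For each compact $K\subseteq\operatorname{int}(\mathsf A)$ there is a polytope $P\subseteq\mathcal F$ on which $T$ is continuous and for which $K\subseteq T(P)\subseteq\operatorname{int}(\mathsf A)$.

For such a polytope, put

$$\tau(w)=T(F_w),\qquad D(x,w)=\bar S(x,F_w)-\bar S(\tau(w),F_w).$$

These functions have the regularity required in Lemma 2. Condition 1 is strict consistency, and condition 4 follows from (5). Condition 2 holds because $D(x,w)=\sup_{z\in\mathsf A}\{\bar S(x,F_w)-\bar S(z,F_w)\}$ is a supremum of affine functions of $w$. For condition 3, let $w_t=w+t(w'-w)$ and $x_t=\tau(w_t)$. Since $\bar S(x_0,F_w)\le\bar S(x_t,F_w)$ and $x_t\to x_0$,

$$0\le D(x_0,w_t)\le t\big(\bar S(x_0,F_{w'})-\bar S(x_t,F_{w'})\big)=o(t).$$

Lemma 2 and the Brown–Stallings theorem now give a diffeomorphism $g\colon\mathbb R^k\to\mathcal M$. It is a homeomorphism onto $\operatorname{int}(\mathsf A)$. By Lemma 1 and the chain rule, (2) holds locally with

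$$h_g(u)=J_{p\circ g}(u)^\top M(g(u))^{-1},$$

where $J$ denotes the Jacobian matrix. This function is continuous and invertible. The local definitions agree because the vectors $\bar V(g(u),F)$, $F\in\mathcal F$, span $\mathbb R^k$.

Let $\tilde g$ be any homeomorphism from an open subset of $\mathbb R^k$ onto $\operatorname{int}(\mathsf A)$ that makes the expected scores $C^1$ and satisfies (2) with an invertible $h_{\tilde g}$. Then each $p\circ\tilde g$ is $C^1$, and its transposed Jacobian $h_{\tilde g}\,(M\circ\tilde g)$ is invertible. So $\tilde g$ is a $C^1$-diffeomorphism onto $\mathcal M$. This proves uniqueness. Taking for $\tilde g$ the identity proves the last assertion.

*Step 3.* Let $\mathsf A$ be open. We first show that $T$ is continuous on every polytope. Let $x=T(F_w)$, and let $B\subseteq\mathsf A$ be an arbitrarily small closed ball centred at $x$. Then

$$\bar S(x,F_{w'})<\min_{z\in\partial B}\bar S(z,F_{w'})$$

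holds for $w'=w$, and hence for all $w'$ near $w$. For these $w'$, the function $\bar S(\cdot,F_{w'})$ has a local minimum in the interior of $B$. By (5), this point is $T(F_{w'})$, which proves continuity.

Finally, a compact set $K\subseteq\mathsf A$ is covered by finitely many sets $U$ as in Lemma 1. The polytope spanned by the members of their frames satisfies $K\subseteq T(P)$. Hence (P) holds. □

We record some consequences for open action domains.

*Integration of Osband's principle.* In Fissler and Ziegel (2021, Proposition 1), simple connectivity follows from the other assumptions. In the new coordinates, one can moreover dispense with (S1) in favour of (S0) and integrate along straight lines:

$$\bar S(g(u),F)-\bar S(g(0),F)=\int_0^1\big(h_g(tu)\bar V(g(tu),F)\big)^\top u\,\mathrm dt.$$

*The possible domains.* Let $\varphi\colon\mathsf A\to\mathbb R^k$ be any homeomorphism. On the distributions on $\mathbb R^k$ with finite mean, take $T(F)=\varphi^{-1}(\int y\,\mathrm dF(y))$, $V(x,y)=\varphi(x)-y$ and $S(x,y)=|\varphi(x)|^2-2\varphi(x)^\top y$. If $\varphi$ is a diffeomorphism, then $h=2J_\varphi^\top$. Together with Proposition 1, this gives a complete classification.

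- An open set is the action domain of a triple $(T,V,S)$ satisfying (V1), (V2) and (S0) if and only if it is homeomorphic to $\mathbb R^k$.
- It is the action domain of such a triple with (S1) and an invertible $h$ if and only if it is diffeomorphic to $\mathbb R^k$.

For example, the contractible open subset of $\mathbb R^3$ found by Whitehead (1935) is simply connected but is not such an action domain. The two classes differ for $k=4$, because some open subsets of $\mathbb R^4$ are homeomorphic but not diffeomorphic to $\mathbb R^4$ (De Michelis and Freedman, 1992). On those sets, every such triple satisfying (S1) has $\det h=0$ somewhere.

*Sections.* Suppose that the first $j<k$ components of $V$ depend on $x$ only through $x_1,\dots,x_j$ and strictly identify $(T_1,\dots,T_j)$. This is the situation for the quantiles that accompany a spectral risk measure. Fixing $(T_1,\dots,T_j)$ gives a convex subclass of $\mathcal F$, on which the remaining components of $V$ identify those of $T$. They satisfy (V1), since $\{\bar V(x,F)\colon F\in\mathcal F\}$ is a neighbourhood of $0$. By Proposition 1, every non-empty section of $\mathsf A$ with fixed $x_1,\dots,x_j$ is homeomorphic to $\mathbb R^{k-j}$. Simple connectivity of $\mathsf A$ alone would not even make these sections connected.

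**2. Action domains with boundary points.** Assumption (V1) says nothing about points of $\mathsf A\setminus\operatorname{int}(\mathsf A)$, and mixtures can pass through such points. Subsection 2.1 shows that this allows $\operatorname{int}(\mathsf A)$ to have holes. Subsection 2.2 gives a condition at the boundary that restores Proposition 1.

2.1. *Counterexample.* Let $k\ge2$, and let $\Omega\subseteq\mathbb R^{k-1}$ be an arbitrary non-empty open set. We construct a triple $(T,V,S)$ satisfying (V1), (V2) and (S1) for which $T$ is continuous on every polytope and $\operatorname{int}(\mathsf A)$ is diffeomorphic to $\Omega\times\mathbb R$.

Choose a smooth function $\rho\colon\mathbb R^{k-1}\to[0,1]$ that is positive exactly on $\Omega$ and satisfies $|\nabla\rho|\le1/4$ and $\|\nabla^2\rho\|\le1/4$. A sum of bump functions with sufficiently small coefficients will do. Let $\mathcal F$ consist of all distributions on $\mathsf O=\mathbb R^{k-1}\times(-1,1)$ with finite mean $m=(m',m_k)$, and put

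$$T(F)=\big(m',\rho(m')m_k\big).$$

Writing $x=(u,v)$, we obtain

$$\mathsf A=\{|v|<\rho(u)\}\cup\{v=0\},\qquad\operatorname{int}(\mathsf A)=\{|v|<\rho(u)\}.$$

The map $(u,v)\mapsto(u,v/\rho(u))$ is a diffeomorphism from $\operatorname{int}(\mathsf A)$ onto $\Omega\times(-1,1)$. With $y=(y',y_k)$, the function

$$V(x,y)=\big(u-y',\ v-\rho(u)y_k\big)$$

is a smooth strict identification function. It satisfies (V1), since $m$ ranges over the open set $\mathsf O$ and $\rho(u)>0$ on $\operatorname{int}(\mathsf A)$. Define

$$S(x,y)=|u|^2-2u^\top y'+v^2-2\rho(u)vy_k+\frac{2v^2}{\rho(u)}\nabla\rho(u)^\top(u-y'),$$

where the last term is zero if $\rho(u)=0$. The expected scores are smooth on $\operatorname{int}(\mathsf A)$. They are continuous on $\mathsf A$ because $|v|\le\rho(u)$ there.

To verify strict consistency, consider $H(u,z)=|u|^2+\rho(u)^2z^2$ on $\mathsf O$. Its second derivative in the direction $(a,b)$ is

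$$(6)\qquad\begin{aligned}&2|a|^2+2z^2\big((\nabla\rho^\top a)^2+\rho\,a^\top\nabla^2\rho\,a\big)+8\rho zb\,\nabla\rho^\top a+2\rho^2b^2\\&\qquad\ge\tfrac32|a|^2-2\rho|a||b|+2\rho^2b^2\ \ge\ \tfrac12|a|^2+\rho^2b^2.\end{aligned}$$

Given $x=(u,v)\in\mathsf A$, choose $\xi=(u,z)\in\mathsf O$ with $v=\rho(u)z$. Then $S(x,y)=-H(\xi)-\nabla H(\xi)^\top(y-\xi)$, and hence

$$\bar S(x,F)-\bar S(T(F),F)=H(m)-H(\xi)-\nabla H(\xi)^\top(m-\xi).$$

By (6), this is positive unless $m'=u$ and $\rho(u)(m_k-z)=0$, that is, unless $x=T(F)$.

For $k\ge3$, the choice $\Omega=(\mathbb R^2\setminus\{0\})\times\mathbb R^{k-3}$ makes $\operatorname{int}(\mathsf A)$ connected but not simply connected. So for domains with boundary points, the topological assumption of Fissler and Ziegel (2021) does not follow from (V1), (V2) and (S1).

Dimension three is the smallest in which this happens. Let $k=2$, let (V1) and (V2) hold, and let $T$ be continuous on polytopes. Along a Jordan curve $\Gamma\subseteq\operatorname{int}(\mathsf A)$, glue the mixtures $F_0+\sum_i\lambda_i(x)(F_i-F_0)$ of finitely many frames with a partition of unity. As $\bar V(x,\cdot)$ is affine, this gives a continuous map $\sigma$ from $\Gamma$ into a polytope with $T(\sigma(x))=x$. Hence $\Gamma$ is null-homotopic in $\mathsf A$, and the open region it bounds lies in $\mathsf A$. Every component of $\operatorname{int}(\mathsf A)$ is therefore simply connected.

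2.2. *A sufficient condition at the boundary.* In the counterexample, the vectors $\bar V(x,F)$ lie in a hyperplane when $x=(u,0)$ and $u\notin\Omega$. For functionals that are continuous on polytopes, such a loss of rank is the only obstruction.

PROPOSITION 2. *Let (V1), (V2) and (S0) hold, and let $T$ be continuous on every polytope. Assume that $\{\bar V(x,F)\colon F\in\mathcal F\}$ spans $\mathbb R^k$ for every $x\in\mathsf A\setminus\operatorname{int}(\mathsf A)$. Then $\operatorname{int}(\mathsf A)$ is dense in $\mathsf A$, and the conclusions of Proposition 1 hold with $\operatorname{int}(\mathsf A)$ in place of $\mathsf A$.*

The idea is to move the image of a polytope away from the boundary by adding a small amount of one fixed mixture to all its vertices.

PROOF. We first show that, for $x\in\mathsf A$,

$$(7)\qquad 0\in\operatorname{int}\{\bar V(x,F)\colon F\in\mathcal F\}\quad\Longrightarrow\quad x\in\operatorname{int}(\mathsf A).$$

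Under the condition on the left there is a frame at $x$, and it remains a frame on a relatively open set $U\subseteq\mathsf A$ containing $x$. The continuous map $\theta\mapsto T\big(F_0+\sum_i\theta_i(F_i-F_0)\big)$ sends $\lambda(x)$ to $x$, so it sends an open neighbourhood of $\lambda(x)$ in $\mathbb R^k$ into $U$. On that neighbourhood it has the left inverse $\lambda$ and is thus injective. Invariance of domain gives (7).

Now let $P$ be any polytope. The spanning condition holds on all of $\mathsf A$, by (V1) at interior points. Since $T(P)$ is compact, (V2) gives $R_1,\dots,R_n\in\mathcal F$ such that $\bar V(x,R_1),\dots,\bar V(x,R_n)$ span $\mathbb R^k$ for all $x$ in a relatively open set $O\supseteq T(P)$. Put

$$R=\frac1n\sum_{i=1}^nR_i,\qquad P_\varepsilon=(1-\varepsilon)P+\varepsilon R.$$

Continuity on the polytope spanned by $P$ and $R$ shows that $T(P_\varepsilon)\subseteq O$ for small $\varepsilon>0$. For $G\in P$ and $x=T((1-\varepsilon)G+\varepsilon R)$, we have

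$$(1-\varepsilon)\bar V(x,G)+\frac\varepsilon n\sum_{i=1}^n\bar V(x,R_i)=0.$$

A linear form that is non-negative on these $n+1$ vectors must vanish on all of them, and is therefore zero. So $0$ is interior to their convex hull, and (7) gives $T(P_\varepsilon)\subseteq\operatorname{int}(\mathsf A)$. Taking for $P$ a single distribution and letting $\varepsilon\downarrow0$ proves density.

Finally, cover a compact set $K\subseteq\operatorname{int}(\mathsf A)$ by finitely many compact sets, on each of which a fixed tuple is a frame. Let $P$ be spanned by the members of these tuples. For small $\varepsilon$, the tuples remain frames on their compact sets when each member $G$ is replaced by $(1-\varepsilon)G+\varepsilon R$. Thus $K\subseteq T(P_\varepsilon)\subseteq\operatorname{int}(\mathsf A)$. This is condition (P), and Steps 1 and 2 of the proof of Proposition 1 apply. □

If $\mathsf A$ is compact, continuity on polytopes is automatic, because the graph $\{(w,x)\colon\bar V(x,F_w)=0\}$ is closed.

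**3. Remarks on Proposition 1.** The convexity of $\mathcal F$ is essential. For any non-empty open set $\mathsf A$, the mean on the class of distributions with mean in $\mathsf A$ satisfies all the other assumptions.

The order of smoothness cannot be improved. For the mean on $\mathbb R$, take $V(x,y)=x-y$ and $S(x,y)=3x^4-4x^3y$. Then $h(x)=12x^2$ vanishes at the origin. The choice $g(u)=u^{1/3}$ gives the score $3|u|^{4/3}-4uy$ and $h_g\equiv4$. Suppose that another coordinate as in Proposition 1 made all expected scores $C^2$. Then $u=(S(\cdot,0)-S(\cdot,1))/4$ would be a $C^2$ function of that coordinate with non-vanishing derivative. Hence $|u|^{4/3}$ would be $C^2$ in $u$, which it is not.

If $V$ is regular in the usual sense of Z-estimation, the conclusion about $\mathsf A$ needs no score. This matters for functionals that are identifiable but not elicitable; see Fissler and Hoga (2024) for examples.

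PROPOSITION 3. *Let $\mathsf A$ be open and let $V$ satisfy (V1). Assume that every $\bar V(\cdot,F)$ is continuously differentiable with an invertible Jacobian at $T(F)$. Then $\mathsf A$ is diffeomorphic to $\mathbb R^k$, whether or not $T$ is elicitable.*

PROOF. On any polytope, $\tau(w)=T(F_w)$ is continuous by the implicit function theorem and the strictness of $V$. Apply Lemma 2 with $\mathcal M=\mathsf A$ and $D(x,w)=|\bar V(x,F_w)|^2$. Conditions 1 and 2 are immediate, and the expression in condition 3 equals $t^2|\bar V(\tau(w),F_{w'})|^2$. Condition 4 holds on the open set of pairs $(x,w)$ at which the Jacobian of $\bar V(\cdot,F_w)$ is invertible. By (V1), each compact subset of $\mathsf A$ lies in the image of a polytope. The Brown–Stallings theorem completes the proof. □

The identification function, in contrast, cannot be dispensed with. For every $k\ge5$, Newman's construction gives a compact contractible piecewise linear $k$-manifold in $\mathbb R^k$ whose interior $\mathsf A$ is not homeomorphic to $\mathbb R^k$ (Guilbault, 2013, Examples 2 and 6). By Ancel and Guilbault (1997), the interior of any compact contractible piecewise linear manifold of dimension at least five carries a complete CAT(0) metric $d$ inducing its topology.

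Let $\mathcal F$ consist of the finitely supported distributions on $\mathsf O=\mathsf A$, and put $S(x,y)=d(x,y)^2$. In a complete CAT(0) space, $\bar S(\cdot,F)$ has a unique minimizer $T(F)$, the barycentre, and $T$ is Lipschitz for the Wasserstein distance (Sturm, 2003). Moreover $T(\delta_x)=x$. Thus $T$ is surjective, continuous on polytopes, and elicited by a score satisfying (S0), yet its open action domain is not homeomorphic to $\mathbb R^k$. By Proposition 1, this functional has no strict identification function satisfying (V1) and (V2).

We do not settle whether such examples exist for $k\in\{3,4\}$. They cannot come from CAT(0) metrics; see Lytchak et al. (2021) and the references there.

## References.

Ancel, F. D. and Guilbault, C. R. (1997). Interiors of compact contractible $n$-manifolds are hyperbolic ($n\ge5$). *J. Differential Geom.* **45** 1–32.

Brehmer, J. (2017). Elicitability and its application in risk management. arXiv:1707.09604.

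Brown, M. (1961). The monotone union of open $n$-cells is an open $n$-cell. *Proc. Amer. Math. Soc.* **12** 812–814.

Burago, Yu., Gromov, M. and Perelman, G. (1992). A. D. Alexandrov spaces with curvature bounded below. *Russian Math. Surveys* **47**(2) 1–58.

Chichilnisky, G. and Heal, G. (1983). Necessary and sufficient conditions for a resolution of the social choice paradox. *J. Econom. Theory* **31** 68–87.

Danskin, J. M. (1966). The theory of max-min, with applications. *SIAM J. Appl. Math.* **14** 641–664.

De Michelis, S. and Freedman, M. H. (1992). Uncountably many exotic $\mathbb R^4$'s in standard 4-space. *J. Differential Geom.* **35** 219–254.

Eckmann, B. (1954). Räume mit Mittelbildungen. *Comment. Math. Helv.* **28** 329–340.

Fissler, T. and Hoga, Y. (2024). Backtesting systemic risk forecasts using multi-objective elicitability. *J. Bus. Econom. Statist.* **42** 485–498.

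Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* **44** 1680–1707.

Fissler, T. and Ziegel, J. F. (2019). Order-sensitivity and equivariance of scoring functions. *Electron. J. Stat.* **13** 1166–1211.

Fissler, T. and Ziegel, J. F. (2021). Correction note: Higher order elicitability and Osband's principle. *Ann. Statist.* **49** 614. Numbered references are to the supplement, arXiv:1901.08826.

Guilbault, C. R. (2013). Ends, shapes, and boundaries in manifold topology and geometric group theory. arXiv:1210.6741.

Hirsch, M. W. (1976). *Differential Topology.* Springer, New York.

Lytchak, A., Nagano, K. and Stadler, S. (2021). CAT(0) 4-manifolds are Euclidean. arXiv:2109.09438.

Milnor, J. (1964). Differential topology. In *Lectures on Modern Mathematics, Vol. II* 165–183. Wiley, New York.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton Univ. Press, Princeton.

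Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* **338** 357–390.

Whitehead, J. H. C. (1935). A certain open manifold whose group is unity. *Quart. J. Math.* **6** 268–279.

Williamson, R. C., Vernet, E. and Reid, M. D. (2016). Composite multiclass losses. *J. Mach. Learn. Res.* **17** 1–52.

Wilson, F. W. (1967). The structure of the level surfaces of a Lyapunov function. *J. Differential Equations* **3** 323–329.
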